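# A Deterministic $O(mn^{3/2+\varepsilon}\log(nN))$ Algorithm for Weighted Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract.

A deterministic scaling algorithm is given for weighted linear matroid intersection. The input consists of two $n\times m$ matrices, $n\le m$, over arbitrary and possibly different fields, and integer weights of magnitude at most $N$. A field operation counts as one step. Using the recent theorem that the dual exponent of matrix multiplication is at least $1/2$, the algorithm runs in time $O(mn^{3/2+\varepsilon}\log(nN))$ for every fixed $\varepsilon>0$. Without that theorem the exponent of $n$ is $1.543$. The previous deterministic exponents were $1.77$, due to Gabow and Xu, and $5/3+\varepsilon$, due to Hamada. The exponent $3/2+\varepsilon$ equals that of Hamada's algorithm for the cardinality problem, so it closes the gap between the two problems that Gabow and Xu left open. The main tool is a way of carrying out a depth-first search of an acyclic graph by inspecting dense submatrices instead of single rows.

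## 1. Introduction.

Matroid intersection contains bipartite matching, optimum branchings and the packing of spanning trees as special cases. In many of its applications, such as the structural analysis of electrical networks and dynamic systems [M], the matroids are given by matrices. The weighted problem is then to choose a heaviest set of columns that is linearly independent in each of two matrices.

This paper gives a faster deterministic algorithm for that problem. Let both matrices have $n$ rows and $m\ge n$ columns, and let the weights be integers of magnitude at most $N$. The running time depends on the cost of one rectangular matrix product. Throughout, $\eta\in[0,1/2]$ is a constant such that

> a $z\times\lceil\sqrt z\rceil$ matrix and a $\lceil\sqrt z\rceil\times z$ matrix can be multiplied in $O(z^{2+\eta})$ operations.

If square matrices can be multiplied in $O(z^\omega)$ operations, we may take $\eta=(\omega-2)/2$. The bounds of [ADV] allow $\eta=0.043$. Recent preprints that build on [O] show that every $\eta>0$ is allowed. This is proved by Uznański [U] in characteristic zero, and by Amanov, van den Berg and Zuiddam [ABZ] over every field.

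For the cardinality problem, Cunningham [Cu] obtained time $O(mn^2\log n)$ and Gabow and Xu [GX] obtained $O(mn^{1.62})$. For the weighted problem Gabow and Xu obtained $O(mn^{1.77}\log(nN))$, and they asked whether the gap between their two exponents can be closed. Hamada [Ha] recently improved both algorithms using rectangular multiplication. His exponents are $3/2+\varepsilon$ and $5/3+\varepsilon$, so the gap remained.

Our algorithm solves the weighted problem in time
$$O(mn^{3/2+\eta}\log n\,\log(nN)).$$
The table compares the exponents of $n$ in the deterministic bounds.

| Multiplication used | Cardinality | Weighted, previously | Weighted, this paper |
|---|---|---|---|
| square only | $(5-\omega)/(4-\omega)$ [GX] | $(7-\omega)/(5-\omega)$ [GX] | $(\omega+1)/2$ |
| [ADV] | $1.528$ [Ha] | $1.667$ [Ha] | $1.543$ |
| [ABZ] | $3/2+\varepsilon$ [Ha] | $5/3+\varepsilon$ [Ha] | $3/2+\varepsilon$ |

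The weighted bound improves in every row (in the first, for all $\omega<3$), and in the last row the gap disappears. Hamada's cardinality bound has the sharper form $O(mnp^{1/2+\varepsilon})$, where $p$ is the largest size of a common independent set. We match this form too, up to a factor $\log(pN)$.

There are also randomized algebraic algorithms, which need both matrices to be over the same field. They solve the cardinality problem in time $O(mn^{\omega-1})$ [H09, CKL]. Their weighted versions in [H07, HKK, T] either take time at least proportional to $N$ or return approximate solutions.

Our algorithm is not strongly polynomial, and it does not improve the bound for the cardinality problem. Whether a deterministic algorithm can achieve an exponent below $3/2$ is left open.

The remainder of this section fixes notation and recalls the method of Gabow and Xu. Section 2 describes the scaling algorithm. Section 3 gives the new search procedure. Section 4 supplies the linear algebra and proves the main bound. Section 5 treats the other versions of the problem and the bound in terms of $p$.

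The matrices are $\mathbf A_0$ and $\mathbf A_1$, and their columns are indexed by a set $E$. For a function $f$ and a set $X$, $f(X)$ is the sum of $f$ over $X$. The symbol $\oplus$ denotes symmetric difference. Logarithms in time bounds are taken to be at least one. Time counts field operations, including tests for zero, and operations on integers of $O(\log(mN))$ bits. We use elementary matroid theory freely; see [Sc].

### 1.1. The Method of Gabow and Xu.

The algorithm of [GX] applies the scaling technique of [GT] to Frank's weight splitting [F]. A scale has $O(\sqrt n)$ phases and makes $O(n\log n)$ base exchanges. A phase finds augmenting paths by depth-first search in an acyclic graph, whose arcs are nonzero entries of the current matrices. Each exchange changes a matrix by rank one. These changes are postponed and then applied together by fast multiplication.

The difficulty is that a depth-first search learns which row it needs only after it has read the preceding one. With $q$ exchanges postponed, reading a row costs about $qm$. In the cardinality problem the graph is layered and few of the postponed exchanges affect any one layer. This is not so when there are weights, and both [GX] and [Ha] lose time at this point.

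We show that the first $g$ vertices visited by the search can be found in one pass over a topological order. When $m=O(n)$ the pass reads $O(n/g)$ submatrices of order $O(g)$, and each is computed by fast multiplication. With $\sqrt n$ exchanges postponed, the cost is about that of reading $\sqrt g$ rows rather than $g$. This procedure and its analysis are the contribution of the paper.

Section 2 is essentially the algorithm of [GX], including its rule for choosing arcs and its counting arguments. We state it with two bases, as in [FZ, SI, BT], and give full proofs.

## 2. Weighted Intersection Algorithm.

This section describes the algorithm and counts its steps. Until Section 5 we assume that both matrices have rank $n$ and that a common base exists. The goal is a common base of maximum weight.

The algorithm keeps a base $B_i$ of $\mathbf A_i$ for $i=0,1$. An element of $B_0-B_1$ is a *source* and an element of $B_1-B_0$ is a *sink*. There are equally many of each.

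Let $\mathbf S_i=\mathbf A_i[B_i]^{-1}\mathbf A_i$, with rows indexed by $B_i$. The *tableau* $\mathbf T_0$ consists of the nonbasic columns of $\mathbf S_0$. The tableau $\mathbf T_1$ is the transpose of the matrix of nonbasic columns of $\mathbf S_1$. Thus a source is a row of both tableaux, and a sink is a column of both. Every other element is a row of one tableau and a column of the other.

A pair $(u,v)$ with $\mathbf T_i[u,v]\ne0$ is an *arc* of $\mathbf T_i$. This means that $B_i\oplus\{u,v\}$ is a base. Passing to that base is an *exchange*. It makes $v$ a row and $u$ a column. Writing $\mathbf T=\mathbf T_i$ and $\tau=\mathbf T[u,v]$, the new tableau has $\mathbf T'[v,u]=1/\tau$ and, for $a\ne u$ and $b\ne v$,
$$\mathbf T'[a,b]=\mathbf T[a,b]-\frac{\mathbf T[a,v]\,\mathbf T[u,b]}{\tau},\qquad \mathbf T'[v,b]=\pm\frac{\mathbf T[u,b]}{\tau},\qquad \mathbf T'[a,u]=\mp\frac{\mathbf T[a,v]}{\tau}. \tag{1}$$

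The algorithm also keeps two *dual functions* $y_0,y_1:E\to\mathbf Z$. An arc $(u,v)$ of $\mathbf T_i$ has *length* $y_i(v)-y_i(u)$, and it is *tight* if its length is zero. The tight arcs of both tableaux form a directed graph $D$ on $E$.

Given weights $w$, put $s=y_1-y_0-w$. The bases and duals are *feasible* if the following conditions hold.

(i) Every arc has nonnegative length.

(ii) The value $s(e)$ is $0$ for sources and sinks, lies in $\{0,1\}$ for $e\in B_0\cap B_1$, and lies in $\{-1,0\}$ for $e\notin B_0\cup B_1$.

(iii) $D$ is acyclic.

By the exchange criterion for optimal bases, (i) says that $B_0$ is a base of $\mathbf A_0$ minimizing $y_0$ and that $B_1$ is a base of $\mathbf A_1$ maximizing $y_1$.

**Lemma 2.1.** If (i) and (ii) hold and $B_0=B_1=B$, then $w(B)\ge w(B')-|B\oplus B'|$ for every common base $B'$.

**Proof.** By (i), $B$ maximizes $y_1-y_0=w+s$ among common bases. By (ii), $|s|\le1$. ∎

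The *main routine* multiplies the given weights by $2n+1$, obtaining $\overline w$. Let $K$ be the least positive integer with $|\overline w|<2^K$, so $K=O(\log(nN))$. The duals start at zero, and the routine executes $K$ *scales*. In scale $j$ the weights $w$ are $\overline w/2^{K-j}$ rounded toward zero.

Each scale ends with a feasible state in which $B_0=B_1$. By Lemma 2.1 the last scale gives a common base within $2n$ of the optimum for $\overline w$. All values of $\overline w$ are multiples of $2n+1$, so this base is optimal.

A scale begins with the following step.

*Start Step.* Set $y_0\leftarrow2y_0$ and then $y_1\leftarrow y_0+w$. Choose $B_0$ to minimize $y_0$ and $B_1$ to maximize $y_1$. For $i=0,1$, add one to $y_i(e)$ for every column $e$ of $\mathbf T_i$. ∎

After this step every arc has positive length, and (ii) holds by inspection. So the state is feasible. Two operations are used to change it.

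The first operation is to *swap* a tight arc $(u,v)$ of $\mathbf T_i$. This means to make the exchange and then add one to $y_i(u)$. It does not affect the arcs of the other tableau or their lengths.

**Lemma 2.2.** Swapping a tight arc $(u,v)$ of $\mathbf T_i$ preserves (i). Moreover the following hold in $\mathbf T_i$, for any row $a\ne u$ and column $b\ne v$.

(a) After the swap no tight arc enters $u$.

(b) The pair $(v,b)$ is a tight arc after the swap only if $(u,b)$ was one before.

(c) The pair $(a,b)$ becomes or ceases to be a tight arc only if $(a,v)$ and $(u,b)$ were both tight arcs.

**Proof.** Let $h=y_i(u)=y_i(v)$ before the swap. If $(a,v)$ is an arc then $y_i(a)\le h$. If $(u,b)$ is an arc then $h\le y_i(b)$.

By (1), a new arc into $u$ comes from $v$ or from such an $a$. Its length is positive, because $y_i(u)$ becomes $h+1$. A new arc $(v,b)$ has the length of the old arc $(u,b)$.

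The entry $(a,b)$ changes only if $(a,v)$ and $(u,b)$ are both arcs. In that case $y_i(a)\le h\le y_i(b)$, and $y_i(a)=y_i(b)$ only if both arcs are tight. ∎

The second operation is a *unit adjustment*. It takes a set $X$ that contains all sources, contains no sink, and is left by no tight arc. It adds one to both duals of every element of $X$.

A unit adjustment preserves feasibility. The function $s$ does not change. Only arcs leaving $X$ get shorter, and they had positive length. Afterwards no tight arc enters $X$, and the tight arcs within $X$ and within $E-X$ are as before, so $D$ stays acyclic.

After the Start Step, the scale repeats the next two steps. Each repetition is a *phase*.

*Augment Step.* Fix a topological order $<$ of $D$ and set $U\leftarrow E$. The elements of $U$ are *live* and the others are *dead*. Repeat the following *search* until one ends without reaching a sink.

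Run a depth-first search of $D[U]$. Take the live sources as roots in increasing order, and scan the successors of each vertex in increasing order. Stop as soon as a sink is visited. Delete from $U$ every vertex from which the search has retreated. If a sink was reached, let $e_0,\dots,e_\ell$ be the path on the stack, and swap its arcs from last to first.

*Hungarian Step.* If there are no sources, end the scale. Otherwise let $d(e)$ be the distance from the sources to $e$, using all arcs. Let $\delta$ be the least distance of a sink. Add $\max\{0,\delta-d(e)\}$ to both duals of each element $e$. ∎

**Lemma 2.3.** The swaps of the Augment Step are well defined. Each path preserves feasibility, removes one source and one sink, and creates no others. When the step ends, $D$ has no path from a source to a sink.

**Proof.** We maintain three invariants.

1. Every tight arc within $U$ goes forward in $<$.
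2. No tight arc goes from a dead element to a live one.
3. The dead elements include no sink and induce an acyclic subgraph of $D$.

Together they imply (iii).

Since $D[U]$ is acyclic, a search retreats from a vertex only after it has retreated from all live successors of that vertex. So the deletions preserve the invariants. After the deletions, each $e_{j+1}$ is the earliest live successor of $e_j$.

Consider swapping a tight arc $(u,v)$ within $U$, where $v$ is the earliest live successor of $u$ in that tableau. If $(a,v)$ is tight, then $a$ is live and $a<v$. If $(u,b)$ is tight and $b\ne v$, then $b$ is dead or $b>v$. By Lemma 2.2, the tight arcs leaving dead elements do not change, and new tight arcs within $U$ go forward. So the invariants are preserved.

Furthermore no tight arc into a live element earlier than $v$ appears or disappears. The remaining arcs of the path end earlier than $v$. Each of them is therefore still tight and still leads to the earliest live successor, and the argument applies to them in turn.

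An inner vertex of the path is a column of one tableau and a row of the other, so the arcs of the path alternate between the tableaux. An inner vertex either leaves both bases while $s$ falls by one, or enters both while $s$ rises by one. The source $e_0$ ends in neither base with $s=-1$, or in both with $s=1$. The sink $e_\ell$ ends in both bases or in neither, with $s=0$. This gives (ii) and the assertion on sources and sinks.

At the end of the step all sources are dead. The last assertion follows from invariants 2 and 3. ∎

Let $k$ be the current number of sources, and let $\Delta$ be the number of unit adjustments made so far in the scale.

**Lemma 2.4.** After any sequence of augmentations and unit adjustments, $k\Delta\le9n$.

**Proof.** Mark with a superscript minus the quantities at the end of the previous scale. In the first scale take $w^-=y_0^-=y_1^-=0$, and let $B^-$ be any common base. Put $z_i=y_i-2y_i^-$.

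Condition (i), for the present duals and for the old ones, gives $z_0(B_0)\le z_0(B^-)$ and $z_1(B_1)\ge z_1(B^-)$. Hence
$$z_0(B_0)-z_0(B_1)\le (z_1-z_0)(B_1)-(z_1-z_0)(B^-)\le |B_1\oplus B^-|\cdot\max|z_1-z_0|. \tag{2}$$

The function $z_1-z_0=(w-2w^-)+s-2s^-$ has magnitude at most 4, so the right side is at most $8n$. A present source or sink has been one since the Start Step. Thus $z_0=\Delta$ on sources and $z_0=1$ on sinks, and the left side is $k(\Delta-1)$. The lemma follows because $k\le n$. ∎

We can now justify the Hungarian Step. If no sink were reachable from the sources, the reachable set could be adjusted indefinitely, contrary to Lemma 2.4. So $\delta$ is finite, and $\delta\ge1$ by Lemma 2.3.

The step amounts to unit adjustments of the sets $X_j=\{e: d(e)\le j\}$ for $j=0,\dots,\delta-1$. These are legal, because after the first $j$ of them an arc $(u,v)$ leaving $X_j$ has length at least $d(v)-j>0$. In particular $\delta\le9n$. The step makes a shortest path to a sink tight. So every phase after the first finds at least one path.

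**Lemma 2.5.** A scale has $O(\sqrt n)$ phases. If phase $j$ finds $t_j$ paths, then $\sum_j\sqrt{t_j+1}=O(\sqrt n\log n)$.

**Proof.** Phase $h+1$ starts with $\Delta\ge h$, so $\sum_{j>h}t_j\le9n/h$. Taking $h=\lceil\sqrt n\rceil$ bounds the number of phases. The Cauchy–Schwarz inequality gives
$$\sum_{h<j\le2h}\sqrt{t_j}\le\sqrt{h\cdot9n/h}=3\sqrt n.$$
Sum this over $h=1,2,4,\dots$, and use $t_1\le n$ and $\sqrt{t_j+1}\le\sqrt{t_j}+1$. ∎

**Lemma 2.6.** A scale makes $O(n\log n)$ swaps.

**Proof.** Let $\Phi=y_0(B_0)-y_1(B_1)$. A swap in $\mathbf T_0$ leaves $\Phi$ unchanged, and a swap in $\mathbf T_1$ lowers it by one. A unit adjustment raises it by $k$. By Lemma 2.4 the total rise is at most $\sum_{\Delta=1}^{9n}9n/\Delta=O(n\log n)$.

Let $B$ be the common base at the end of the scale. Let $s^\circ$ and $s$ be the values of $y_1-y_0-w$ after the Start Step and at the end, respectively. By (i), the initial value of $\Phi$ is at most $-w(B)-s^\circ(B)$. Its final value is $-w(B)-s(B)$. So the net fall of $\Phi$ is at most
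$$s(B)-s^\circ(B), \tag{3}$$
which is at most $2n$.

This bounds the swaps in $\mathbf T_1$. The paths alternate between the tableaux, so each has at most one more swap in $\mathbf T_0$ than in $\mathbf T_1$. There are at most $n$ paths. ∎

## 3. Searching by Windows.

This section shows how to carry out one search of the Augment Step while looking only at small induced subgraphs of $D$. The graph does not change during a search.

Give each element of $B_0\cup B_1$ *size* 1, and every other element size $n/m$. The total size is at most $3n$. A set of size $O(g)$ has $O(gm/n)$ elements, of which $O(g)$ belong to a base. The *volume* $\lambda$ of a search is one plus the total size of the vertices it visits.

For $H\subseteq U$, consider the depth-first search of $D[H]$ that takes the sources in $H$ as roots, follows the order $<$ as before, and does not stop at sinks. Let $\sigma(H)$ list the vertices in the order in which this search first visits them.

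For an integer $g\ge1$, let $\pi_g(H)$ be the prefix of $\sigma(H)$ formed by those vertices whose predecessors in the list have total size less than $g$. This prefix has size less than $g+1$. If its size is less than $g$, it is all of $\sigma(H)$. We write $\pi_g(H)$ for its set of vertices as well.

**Lemma 3.1.** (a) If $\pi_g(H)\subseteq H'\subseteq H$, then $\pi_g(H')=\pi_g(H)$. The two searches have the same stack when they visit any vertex of this prefix.

(b) Let $V,C\subseteq U$, and let every element of $V$ precede every element of $C$. Then $\pi_g(V\cup C)\subseteq\pi_g(V)\cup C$.

**Proof.** (a) Whenever the search tries a root or an arc, the vertex it reaches has been visited already or is visited at once. So up to the moment when the search of $D[H]$ visits the last vertex of the prefix, it has tried only roots and arcs within the prefix. The search of $D[H']$ makes the same moves up to that moment.

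If the prefix has size at least $g$, it is therefore $\pi_g(H')$. Otherwise it contains every vertex reachable from a source in $D[H]$, and the search of $D[H']$ visits nothing more.

(b) No tight arc goes from $C$ to $V$, by invariant 1. Once the search of $D[V\cup C]$ enters a vertex of $C$, it visits only vertices of $C$ until it retreats from that vertex. Hence deleting the elements of $C$ from $\sigma(V\cup C)$ leaves $\sigma(V)$.

Let $e\in V$ belong to $\pi_g(V\cup C)$. Its predecessors in $\sigma(V)$ are among its predecessors in $\sigma(V\cup C)$. So they have size less than $g$, and $e\in\pi_g(V)$. ∎

The lemma leads to the following routine.

**procedure** *probe*$(g)$.

*Split Step.* Cut $U$, in the order $<$, into consecutive pieces $C_1,\dots,C_r$. Each piece has size less than $g+1$, and each but the last has size at least $g$. Set $L\leftarrow\emptyset$.

*Window Step.* For $j=1,\dots,r$ do the following. Form the *window* $H=L\cup C_j$. Construct $D[H]$, search it, and set $L\leftarrow\pi_g(H)$. ∎

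**Lemma 3.2.** The routine *probe*$(g)$ ends with $L=\pi_g(U)$. It uses at most $3n/g+1$ windows, each of size $O(g)$. A search of volume $\lambda$ can be carried out by probes with $g=1,2,4,\dots$, where the last value of $g$ is at most $2\lambda$.

**Proof.** Let $V_j=C_1\cup\dots\cup C_j$. Suppose that $L=\pi_g(V_{j-1})$ before window $j$. By Lemma 3.1(b), $\pi_g(V_j)\subseteq H\subseteq V_j$. By Lemma 3.1(a), $\pi_g(H)=\pi_g(V_j)$. The first assertion follows by induction, and the second is immediate.

Double $g$ until $\pi_g(U)$ contains a sink or has size less than $g$. In the first case the vertices visited by the search of the Augment Step are those up to the first sink. Its stack at that sink is read from the last window, by Lemma 3.1(a). It has retreated from the other visited vertices. In the second case, if there is no sink, the search visits exactly $\pi_g(U)$ and retreats from all of it.

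If the last value is $g>1$, then $\pi_{g/2}(U)$ has size at least $g/2$ and contains no sink. The search visits all of it, so $g\le2\lambda$. ∎

A vertex may enter $L$ and be displaced by a later window. The lemma shows that a displaced vertex is never needed again in that probe. It remains to bound the volumes.

**Lemma 3.3.** Suppose a phase finds $t$ paths and makes $a$ swaps. Then its searches satisfy
$$\sum\lambda\le3n+a+2t+1,\qquad \sum\sqrt\lambda\le\sqrt{3n(t+1)}+a+2t+1.$$
Over a whole scale, $\sum\sqrt\lambda=O(n\log n)$.

**Proof.** A visited vertex either dies or lies on the path found. Let $x$ be the total size of the vertices that die in a search. Then $\lambda\le x+\ell+2$ if the search finds a path of $\ell$ arcs, and $\lambda=x+1$ for the last search of the phase.

A dead element takes part in no further swap of the phase, so its size does not change. Hence the values $x$ of the $t+1$ searches add up to at most $3n$. This gives the first inequality. The Cauchy–Schwarz inequality gives $\sum\sqrt x\le\sqrt{3n(t+1)}$, and hence the second. The bound for a scale follows from Lemmas 2.5 and 2.6. ∎

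## 4. Linear Matroids.

This section describes how the matrices are stored and then totals the running time.

Suppose an exchange replaces the basic element of row $r$ of $\mathbf S=\mathbf S_i$ by $f$. Let $\mathbf 1_r$ be the $r$th unit vector. The new matrix is
$$\mathbf S-\frac{(\mathbf S[\cdot,f]-\mathbf 1_r)\,\mathbf S[r,\cdot]}{\mathbf S[r,f]}.$$

We postpone these rank-one changes in the usual way [GX, Sa, Ha]. Fix an integer $b$ with $1\le b\le n$. Store $\mathbf S$ as $\mathbf S^\circ-\mathbf P\mathbf Q$, where each postponed exchange contributes a column to $\mathbf P$ and a row to $\mathbf Q$.

To *refresh* is to compute $\mathbf S$, store it as $\mathbf S^\circ$, and empty $\mathbf P$ and $\mathbf Q$. We refresh whenever $\lceil\sqrt b\rceil$ exchanges have accumulated, and also after each Augment Step.

**Lemma 4.1.** (a) An exchange can be recorded in time $O(m\sqrt b)$.

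(b) A refresh takes time $O(mnb^\eta)$.

(c) A search of volume $\lambda$ takes time $O(mb^\eta(\sqrt{b\lambda}+\lambda))$, apart from its swaps.

**Proof.** (a) One row and one column of $\mathbf S$ are needed, and each entry costs $O(\sqrt b)$.

(b) Cut $\mathbf P\mathbf Q$ into $O(mn/b^2)$ blocks of order $b$. Each costs $O(b^{2+\eta})$.

(c) Consider *probe*$(g)$, where $g=O(n)$ by Lemma 3.2. For a window $H$, the graph $D[H]$ is determined by the duals and the two submatrices $\mathbf S_i[H\cap B_i,\,H-B_i]$. These have $O(g)$ rows and $O(gm/n)$ columns. Keeping $L$ sorted by $<$, we can build and search $D[H]$ from them in time $O(g^2m/n)$.

To compute the submatrices, cut them into $O(m/n)$ blocks of order $g$. The corresponding block of $\mathbf P\mathbf Q$ is a product with inner dimension at most $\lceil\sqrt b\rceil$. There are two cases.

- If $g\le b$, split the inner dimension into $O(\sqrt{b/g})$ parts of length at most $\lceil\sqrt g\rceil$. The block costs $O(\sqrt{b/g}\;g^{2+\eta})$.
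- If $g>b$, split the block as in (b). It costs $O(g^2b^\eta)$.

In both cases the cost is $O(gb^\eta(\sqrt{bg}+g))$. There are $O(n/g)$ windows, so the probe takes time $O(mb^\eta(\sqrt{bg}+g))$. This covers the $O(m)$ time of the Split Step. Summing over the powers of two $g\le2\lambda$ gives the result. ∎

**Theorem 4.1.** Let $\mathbf A_0$ and $\mathbf A_1$ be $n\times m$ matrices of rank $n$, over possibly different fields, that have a common base. Let the weights be integers of magnitude at most $N$. A common base of maximum weight can be found deterministically in time
$$O(mn^{3/2+\eta}\log n\,\log(nN)).$$
With the multiplication algorithm of [ABZ], the time is $O(mn^{3/2+\varepsilon}\log(nN))$ for every fixed $\varepsilon>0$.

**Proof.** Correctness was shown in Sections 2 and 3. Take $b=n$ and consider one scale.

Square matrices of order $n$ can be multiplied in time $O(n^{5/2+\eta})$. The same time suffices to invert such a matrix, or to find the lexicographically first maximal independent set of columns of an $n\times2n$ matrix [IMH].

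The Start Step feeds in the columns $n$ at a time. It sorts each group together with the optimal independent set found so far, and keeps the greedy independent set. This finds $B_i$ in time $O(mn^{3/2+\eta})$, and $\mathbf S_i$ is then computed in the same time.

Both matrices are explicit at the beginning and at the end of each Augment Step. So the topological order is found in time $O(mn)$. The Hungarian Step needs only the distances up to $\delta\le9n$. Dijkstra's algorithm with an array of buckets finds them in time $O(mn)$. By Lemma 2.5 these operations take total time $O(mn^{3/2})$.

By Lemmas 2.5 and 2.6 there are $O(n\log n)$ exchanges and $O(\sqrt n\log n)$ refreshes. By Lemma 4.1(a) and (b) they take time $O(mn^{3/2+\eta}\log n)$.

Every volume is $O(n)$, so by Lemma 4.1(c) a search takes time $O(mn^{1/2+\eta}\sqrt\lambda)$. By Lemma 3.3 all searches together take time $O(mn^{3/2+\eta}\log n)$.

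There are $O(\log(nN))$ scales. In each, a value of $y_0$ is doubled and then grows by $O(n\log n)$, and $y_1$ stays within one of $y_0+w$. So the duals have $O(\log(nN))$ bits. ∎

## 5. Other Intersection Problems.

This section drops the assumptions on rank and on the existence of a common base. The two problems considered are to find a common independent set of maximum weight, and to find one of maximum weight among those of maximum cardinality. The second includes deciding whether a common base exists. We first reduce both to Theorem 4.1, and then sharpen the bound for small solutions.

The second problem reduces to the first by adding $2pN+1$ to every weight. Here $p$ is the maximum cardinality, or any upper bound on it such as $n$.

For the first problem, form the *doubled instance*
$$\widehat{\mathbf A}_0=\begin{pmatrix}\mathbf A_0&0&\mathbf I&0\\0&\mathbf A_1&0&\mathbf I\end{pmatrix},\qquad
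\widehat{\mathbf A}_1=\begin{pmatrix}\mathbf A_1&0&0&\mathbf I\\0&\mathbf A_0&\mathbf I&0\end{pmatrix}.$$
This is a variant of a construction in [GX]. The four groups of columns are indexed by $E$, a copy $E'$ of $E$, and two sets $Z_0,Z_1$ of $n$ elements each. The elements of $E$ and $E'$ have the given weights, and those of $Z=Z_0\cup Z_1$ have weight zero.

Each of these matrices is the direct sum of $[\mathbf A_0\ \mathbf I]$ and $[\mathbf A_1\ \mathbf I]$. If the fields differ, we store the two summands separately and apply Section 4 to each. Sections 2 and 3 are unaffected, since an exchange takes place within one summand.

**Corollary 5.1.** For any two $n\times m$ matrices with $n\le m$, and integer weights of magnitude at most $N$, both problems can be solved deterministically within the time bound of Theorem 4.1.

**Proof.** A common base of the doubled instance meets $E$ in a common independent set of the original, and meets $E'$ in a copy of one.

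Conversely let $J$ be a common independent set. Extend it by elements of $Z_i$ to a base of $[\mathbf A_i\ \mathbf I]$, for $i=0,1$. Then $J$, its copy and the two extensions form a common base of weight $2w(J)$. Hence an optimal common base meets $E$ in an optimal common independent set. ∎

The sharper bound needs a common independent set of maximum cardinality to start from. We use the following result of Hamada [Ha, Theorem 1.1 and Remark 1.2]. Suppose that $z\times z^\mu$ and $z^\mu\times z$ matrices can be multiplied in time $O(z^{1+2\mu})$, where $1/2\le\mu\le1$. Then such a set can be found deterministically in time $O(mnp^\mu\log p)$. Splitting the inner dimension shows that $\mu=1/2+\eta$ qualifies.

**Theorem 5.1.** Under the hypotheses of Corollary 5.1, let $p\ge1$ be the maximum cardinality of a common independent set. Both problems can be solved deterministically in time
$$O(mnp^{1/2+\eta}\log p\,\log(pN)).$$

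**Proof.** It suffices to treat the first problem. We may assume that the weights are positive, by replacing any element of nonpositive weight by a zero column of weight one. Multiply the weights by $24p+1$ to get $\overline w$, and let $K$ be the least positive integer with $\overline w\le2^K$.

We work in the doubled instance. There a common independent set has at most $2p$ elements outside $Z$. So any common bases $B,B'$ satisfy $|B\oplus Z|\le4p$ and $|B\oplus B'|\le8p$.

In scale $j$, for $0\le j\le K$, use the weights
$$w(e)=\lceil\overline w(e)/2^{K-j}\rceil+2\quad(e\notin Z),\qquad w(e)=-2\quad(e\in Z).$$
In scale $K$ we have $|w-\overline w|\le2$. By Lemma 2.1 the final base is within $3\cdot8p$ of the optimum for $\overline w$, and so it is optimal.

Scale 0 has $w=3$ outside $Z$, and we solve it directly. Find a common independent set $J$ of cardinality $p$. Starting from the identity, make $p$ exchanges in each $[\mathbf A_i\ \mathbf I]$. This gives the common base built from $J$ in Corollary 5.1, together with its matrices.

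One search of the exchange graph of $J$ takes time $O(mn)$. It yields a partition $E=E_0\cup E_1$ such that $J\cap E_i$ spans $E_i$ in $\mathbf A_i$ [Sc, Chapter 41]. Put $y_0=-5$ on $E_0\cup E_1'$ and $y_0=0$ elsewhere. Put $y_1=3$ on $E_1\cup E_0'$ and $y_1=-2$ elsewhere. Then (i) holds and $y_1-y_0=w$.

In later scales, replace the Start Step by the following. Keep the previous common base $B^-$ and double both duals. The quantity $c=w-(y_1-y_0)=w-2w^--2s^-$ lies in $[-5,0]$ outside $Z$ and in $[0,4]$ on $Z$. We make $y_1-y_0=w$ by raising $y_0(e)$ by $-c(e)$ for $e\notin Z$, and raising $y_1(e)$ by $c(e)$ for $e\in Z$.

For $e\notin B^-\oplus Z$ this raises the dual of a column, which preserves (i). Do these raises first. Then do the remaining ones, at most $4p$, one at a time. Each raises the dual of a row. If an arc out of that row is tight before the raise is complete, exchange on that arc and complete the raise on what is now a column. This preserves (i), by the proof of Lemma 2.2, and creates at most one source. Finally add one to the dual of every column, as before. The state is now feasible and has $k\le4p$ sources.

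The counting lemmas improve as follows.

- In Lemma 2.4, $B_1$ has at most $2p+k$ elements outside $Z$, and $|z_1-z_0|\le6$. So the right side of (2) is $O(p)$. Also $z_0\ge\Delta$ on sources and $z_0\le6$ on sinks. Thus $k\Delta=O(p)$.
- The proof of Lemma 2.5 then gives $O(\sqrt p)$ phases and $\sum_j\sqrt{t_j+1}=O(\sqrt p\log p)$.
- In Lemma 2.6 the total rise of $\Phi$ is $O(p\log p)$. All but $O(p)$ elements of $B$ belong to both bases after the Start Step, and these have $s^\circ=1\ge s$. So (3) is at most $O(p)$, and there are $O(p\log p)$ swaps.
- The inequalities of Lemma 3.3 now give $\sum\lambda=O(n\sqrt p)$ and $\sum\sqrt\lambda=O(\sqrt{np}\log p)$ over a scale.

Apply Lemma 4.1 with $b=p$. The searches of a scale take time
$$O\big(mp^\eta(p\sqrt n\log p+n\sqrt p)\big)=O(mnp^{1/2+\eta}\log p).$$
The $O(p\log p)$ exchanges and $O(\sqrt p\log p)$ refreshes are within the same bound. So are the $O(p)$ rows of the tableaux read by the Start Step, at cost $O(m\sqrt p)$ each, and the $O(mn)$ further time per phase. There are $O(\log(pN))$ scales. ∎
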